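\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\domric}{\operatorname{dom}(\Ric)}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}\newcommand{\cK}{\mathcal K}\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bF}{\mathbf F}\newcommand{\bH}{\mathbf H}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bx}{\mathbf x}\newcommand{\bu}{\mathbf u}
\newcommand{\bz}{\mathbf z}
\newcommand{\Hinf}{\mathcal H_\infty}
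\newcommand{\Kme}{\mathcal K_{\mathrm{me}}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A best-response proof of the state-space solution to the two-player minimum-entropy $\Hinf$ problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lessard used two coupled Riccati equations to decide when the minimum-entropy $\Hinf$ problem with a $2\times2$ block-triangular structure has a solution, and to write the solution down. A short and complete proof of this theorem is given under its original hypotheses, the standard ones of Doyle, Glover, Khargonekar and Francis. Both directions rest on one lemma, which computes the best response of one player to the other, and on its transpose. Under the same hypotheses, the lemma also shows that the minimum is attained whenever some stabilizing triangular controller meets the strict norm bound.
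\end{abstract}

\section{Introduction}

For a stable transfer matrix $\cT$ with $\|\cT\|_\infty<\gamma$, the entropy
\[
\cI_\gamma(\cT):=-\frac{\gamma^2}{2\pi}\int_{-\infty}^{\infty}\log\det\bigl(I-\gamma^{-2}\cT(j\omega)^*\cT(j\omega)\bigr)\,d\omega
\]
is a nonnegative convex cost that vanishes only at $\cT=0$. This paper concerns its minimization by two players with nested information. Player 1 chooses $u_1$ from the measurement $y_1$, and player 2 chooses $u_2$ from $y=(y_1,y_2)$.

The plant $\cP$ maps $(w,u)$ to $(z,y)$, and its block $\cP_{22}$ is \emph{triangular}, which here always means $2\times2$ block-lower-triangular. A proper real rational controller $u=\cK y$ produces the closed-loop map
\[
\cT:=\cP_{11}+\cP_{12}\cK(I-\cP_{22}\cK)^{-1}\cP_{21}.
\]

\paragraph{The minimum-entropy two-player problem (METP).} Find $\cK$ such that
\begin{itemize}
\item[(R1)] $\cK$ internally stabilizes $\cP$;
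\item[(R2)] $\|\cT\|_\infty<\gamma$;
\item[(R3)] $\cI_\gamma(\cT)$ is least among controllers meeting the other three requirements;
\item[(R4)] $\cK$ is triangular.
\end{itemize}

Without (R4), the problem is solved by the central controller of Doyle, Glover, Khargonekar and Francis \cite{dgkf}, as Glover and Mustafa showed \cite{gm}. With (R4), Lessard and Lall solved the $\mathcal H_2$ version \cite{ll}, and Scherer characterized feasibility of (R1), (R2) and (R4) by linear matrix inequalities \cite{scherer}. Lessard \cite{lessard} then gave a Riccati solution of METP, with an outline of a proof. The theorem below is his, and the main contribution here is a simpler proof.

Section~\ref{sec:main} states the theorem and a corollary on attainment. Section~\ref{sec:compare} compares the argument with earlier ones. Sections~\ref{sec:proof} and~\ref{sec:attain} contain the proofs.

\paragraph{Block matrices.} Put $E_1:=\bmat{I&0}^\top$, $E_2:=\bmat{0&I}^\top$ and $E^i:=E_iE_i^\top$, with sizes given by the context. The spectral radius is $\rho$, the largest singular value is $\bar\sigma$, and $\mathcal{RH}_\infty$ is the set of stable proper real rational matrices.

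\paragraph{Hamiltonians.} Let $H=\bmat{A&R\\-Q&-A^\top}$ with $R$ and $Q$ symmetric. Write $H\in\domric$ if $A^\top X+XA+XRX+Q=0$ has a symmetric solution whose \emph{closed-loop matrix} $A+RX$ is Hurwitz. This \emph{stabilizing} solution, $\Ric(H)$, is unique, and its graph is the stable invariant subspace of $H$.

\section{Main result}\label{sec:main}

The plant has $n$ states and is given by
\begin{equation}\label{plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w.
\end{equation}
The matrices $A$, $B_2$, $C_2$ are triangular, with diagonal blocks $A_{ii}$, $B_{ii}$, $C_{ii}$. The standing assumptions are:
\begin{itemize}
\item[(A1)] $(A,B_1,C_1)$ is stabilizable and detectable;
\item[(A2)] $(A,B_2,C_2)$ is stabilizable and detectable;
\item[(A3)] $D_{12}^\top C_1=0$ and $D_{12}^\top D_{12}=I$;
\item[(A4)] $D_{21}B_1^\top=0$ and $D_{21}D_{21}^\top=I$.
\end{itemize}
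The unstructured problem involves the Hamiltonians
\[
H_X:=\bmat{A&\gamma^{-2}B_1B_1^\top-B_2B_2^\top\\-C_1^\top C_1&-A^\top},\qquad
H_Y:=\bmat{A^\top&\gamma^{-2}C_1^\top C_1-C_2^\top C_2\\-B_1B_1^\top&-A},
\]
and its solvability conditions \cite{dgkf} are
\begin{itemize}
\item[(B1)] $H_X\in\domric$ and $X:=\Ric(H_X)\ge0$;
\item[(B2)] $H_Y\in\domric$ and $Y:=\Ric(H_Y)\ge0$;
\item[(B3)] $\rho(XY)<\gamma^2$.
\end{itemize}
Set $K:=-B_2^\top X$, $L:=-YC_2^\top$ and $Z:=(I-\gamma^{-2}YX)^{-1}$. For $\hat Y\ge0$ with $\rho(X\hat Y)<\gamma^2$, set $\hat L:=-\hat YC_2^\top E^1$, $Z_L:=(I-\gamma^{-2}\hat YX)^{-1}$ and
\[
J_X(\hat Y):=\bmat{A_X&R_X\\-K^\top E^1K&-A_X^\top},\qquad
\begin{aligned}
A_X&:=A+B_2E^2K+Z_L\hat LC_2+\gamma^{-2}B_1B_1^\top X,\\
R_X&:=\gamma^{-2}(B_1B_1^\top+Z_L\hat L\hat L^\top Z_L^\top)-B_2E^2B_2^\top,\\
\hat A_1&:=A+B_2K+Z_L\hat LC_2+\gamma^{-2}B_1B_1^\top X.
\end{aligned}
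\]
For $\hat X\ge0$ with $\rho(\hat XY)<\gamma^2$, set $\hat K:=-E^2B_2^\top\hat X$, $Z_K:=(I-\gamma^{-2}Y\hat X)^{-1}$ and
\[
J_Y(\hat X):=\bmat{A_Y^\top&R_Y\\-LE^2L^\top&-A_Y},\qquad
\begin{aligned}
A_Y&:=A+B_2\hat KZ_K+LE^1C_2+\gamma^{-2}YC_1^\top C_1,\\
R_Y&:=\gamma^{-2}(C_1^\top C_1+Z_K^\top\hat K^\top\hat KZ_K)-C_2^\top E^1C_2,\\
\hat A_2&:=A+B_2\hat KZ_K+LC_2+\gamma^{-2}YC_1^\top C_1.
\end{aligned}
\]

\begin{thm}[Lessard \cite{lessard}]\label{thm:main}
Let the plant \eqref{plant} have $A$, $B_2$, $C_2$ triangular and satisfy (A1)--(A4). Then METP has a solution if and only if
\begin{itemize}
\item[(C1)] (B1)--(B3) hold, and
\item[(C2)] there are $\hat X$, $\hat Y$ with $\rho(X\hat Y)<\gamma^2$ and $\rho(\hat XY)<\gamma^2$ such that $J_X(\hat Y),J_Y(\hat X)\in\domric$ and
\[
\hat X-X=\Ric(J_X(\hat Y))\ge0,\qquad \hat Y-Y=\Ric(J_Y(\hat X))\ge0.
\]
\end{itemize}
In that case a solution is
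\begin{equation}\label{kme}
\Kme:=\left[\begin{array}{cc|c}
\hat A_1&0&-Z_L\hat L\\
B_2(K-\hat KZ_KZ^{-1})&\hat A_2&-L\\\hline
K-\hat KZ_KZ^{-1}&\hat KZ_K&0
\end{array}\right].
\end{equation}
\end{thm}

The theorem characterizes the existence of a minimizer. The following supplement, which is not used in its proof, shows that feasibility is enough.

\begin{cor}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, conditions (C1)--(C2) hold if and only if some controller satisfies (R1), (R2) and (R4).
\end{cor}

\section{Comparison with earlier arguments}\label{sec:compare}

The outline in \cite{lessard} is the only earlier argument for Theorem~\ref{thm:main} known to the author. For sufficiency, it writes the $3n$-state closed loop in two special coordinate systems and solves a Riccati equation in each. It then substitutes a structured Youla parameterization into a frequency-domain optimality condition, which must be checked by state-space reduction. For necessity, it fixes a diagonal block of the Youla parameter and applies the output-feedback theorem of \cite{dgkf}, leaving out the algebra that leads to $J_X$ and $J_Y$.

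The proof below keeps the idea of fixing a diagonal block, which comes from \cite{ll,lessard}, and uses it in both directions. The simplification is to apply the change of variables attached to $Y$ \emph{first}. Player 2 then faces a state-feedback problem, even if player 1 uses an unstable controller of arbitrary order. Stability, the norm bound and optimality of the response all come from completing a square, so none of them has to be checked on the realization \eqref{kme}. The main computations left are the block identity \eqref{identity} and the error equation \eqref{error}. For necessity, $\hat X$ and $\hat Y$ are defined as values of games. They are therefore independent of realizations, and this is what makes them a \emph{common} fixed point.

Several ingredients are borrowed. Lemma~\ref{lem:square} is a form of the completion of squares in \cite{dgkf}, with the entropy tracked as in \cite{gm,mg}. Player duality and Lemma~\ref{lem:tri}(a) appear in \cite{ll}, and Lemma~\ref{lem:tri}(b) combines standard facts from \cite{dgkf,rl}. That separate optimality implies joint optimality for a smooth convex cost is Radner's principle \cite{radner}. All of these are proved here. The only $\Hinf$ results quoted are the two unstructured ones in Theorem~\ref{thm:classical}.

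Corollary~\ref{cor} shows that, under (A1)--(A4), conditions (C1)--(C2) are equivalent to feasibility of Scherer's two-block inequalities \cite{scherer}. His result also covers singular plants and more players, which are not treated here.

\section{Proof of the theorem}\label{sec:proof}

\paragraph{Scaling.} Replace $(C_1,B_2,u,z)$ by $(C_1/\gamma,\gamma B_2,u/\gamma,z/\gamma)$. This turns the tolerance into $1$, divides $X$, $\hat X$ and the entropy by $\gamma^2$, divides $K$, $\hat K$ and $\Kme$ by $\gamma$, and fixes $Y$ and $\hat Y$. So take $\gamma=1$ and write $\cI=\cI_1$. A state-space system is called \emph{contractive} if its state matrix is Hurwitz and its $\Hinf$ norm is less than $1$.

\paragraph{Unstructured games.} A \emph{game} $(\bA,\bB,\bF,\bC)$ is a system, with its Hamiltonian,
\[
\dot\bx=\bA\bx+\bB w+\bF\bu,\quad \bz=\bmat{\bC\bx\\\bu},\qquad
\bH=\bmat{\bA&\bB\bB^\top-\bF\bF^\top\\-\bC^\top\bC&-\bA^\top}.
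\]
It is \emph{solvable} if $\bH\in\domric$ and its \emph{solution} $\bX:=\Ric(\bH)$ satisfies $\bX\ge0$. Only $|\bz|$ matters, so by (A3) the plant is a game with Hamiltonian $H_X$.

\begin{thm}[classical]\label{thm:classical}\leavevmode
\begin{itemize}
\item[(a)] A system $(\bA,\bB,\bC)$ is contractive if and only if it is solvable as a game with no control input. Its entropy is then $\tr(\bB^\top\bX\bB)$.
\item[(b)] If $(\bC,\bA)$ is detectable and some finite-dimensional linear time-invariant controller that measures $(\bx,w)$ makes the closed loop contractive, then the game is solvable.
\end{itemize}
\end{thm}

Part (a) is the bounded real lemma \cite[Ch.~13]{zdg} with the entropy formula of \cite{gm,mg}. Part (b) is the necessity half of the full-information theorem; see \cite{dgkf} or \cite[Ch.~16]{zdg}.

A \emph{loop} of a game is a system $\dot\chi=\cA\chi+\cB w$ with outputs $\bx=\Pi\chi$ and $\bu=U\chi$ that obey the game dynamics for every initial state and input. In particular $\Pi\cB=\bB$.

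\begin{lem}\label{lem:square}
In a solvable game, put $r:=w-\bB^\top\bX\bx$ and $v:=\bu+\bF^\top\bX\bx$.
\begin{itemize}
\item[(a)] The feedback $\bu=-\bF^\top\bX\bx$ gives a contractive loop. For each initial state $\bx_0$,
\begin{equation}\label{value}
\bx_0^\top\bX\bx_0=\max_{w\in L_2}\ \inf_{\bu:\ \bx,\bu\in L_2}\bigl(\|\bz\|^2-\|w\|^2\bigr),\qquad L_2:=L_2[0,\infty).
\end{equation}
\item[(b)] In any loop, substitute $w=r+\bB^\top\bX\bx$ to get a system $r\mapsto v$ with the same state. It is contractive if and only if $w\mapsto\bz$ is, and then
\[
\cI(w\mapsto\bz)=\tr(\bB^\top\bX\bB)+\cI(r\mapsto v).
\]
\end{itemize}
\end{lem}

\begin{proof}
By the Riccati equation, any two trajectories (the second one starred) satisfy
\begin{equation}\label{square}
\tfrac{d}{dt}(\bx^\top\bX\bx_*)+\bz^\top\bz_*-w^\top w_*=v^\top v_*-r^\top r_*.
\end{equation}

(a) The matrix $\bX$ is also the stabilizing solution for the loop $v=0$, so this loop is contractive by Theorem~\ref{thm:classical}(a). By \eqref{square} its cost is $\bx_0^\top\bX\bx_0-\|r\|^2$, so each infimum in \eqref{value} is at most $\bx_0^\top\bX\bx_0$.

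Now let the starred trajectory start at $\bx_0$ with $v_*=0$ and $r_*=0$. It decays because $\bX$ is stabilizing. For every $L_2$ trajectory from $\bx_0$ with $w=w_*$, including the starred one, integrating \eqref{square} gives $\langle\bz,\bz_*\rangle=\bx_0^\top\bX\bx_0+\|w_*\|^2$. Hence $\langle\bz,\bz_*\rangle=\|\bz_*\|^2$ and $\|\bz\|\ge\|\bz_*\|$. The infimum at $w_*$ is thus $\bx_0^\top\bX\bx_0$.

(b) Let $\cX_0:=\Pi^\top\bX\Pi$. By \eqref{square}, $\cX$ solves the Riccati equation of $w\mapsto\bz$ exactly when $\cX-\cX_0$ solves that of $r\mapsto v$. The closed-loop matrix is $\cA+\cB\cB^\top\cX$ in both cases. Suppose it is Hurwitz. If $\cX-\cX_0\ge0$, then $\cX\ge0$. If $\cX\ge0$, the loop is stable, so its response to each $w$ competes in the infimum in \eqref{value}. Comparing \eqref{value} for the loop and for the game gives $\cX\ge\cX_0$. Both claims now follow from Theorem~\ref{thm:classical}(a).
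\end{proof}

Assume (B2), and apply part (b) to the transposed plant, a game with Hamiltonian $H_Y$. If its state is $p$, the substitution is $w=r+C_1Yp$ and the new output is $v=u+C_2Yp$. By (A3), its measurement becomes $B_2^\top p+D_{12}^\top r$. Transposing back gives the plant
\begin{equation}\label{reduced}
\cP':\qquad \dot x'=(A+YC_1^\top C_1)x'-L\nu+B_2u,\qquad z'=C_1x'+D_{12}u,\qquad y=C_2x'+\nu .
\end{equation}
Thus \emph{a strictly proper controller realization makes $\cP$ contractive if and only if it makes $\cP'$ contractive, and the two entropies differ by the constant $\tr(C_1YC_1^\top)$.}

\paragraph{Triangular controllers.} A controller realization is \emph{nested} if all its matrices are triangular, with empty state blocks allowed. Its $i$th \emph{stage} consists of the $i$th diagonal blocks, and realizes $\cK_{ii}$.

\begin{lem}\label{lem:tri}\leavevmode
\begin{itemize}
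\item[(a)] Every realization of a triangular controller is nested in some basis. A nested realization stabilizes \eqref{plant} if and only if stage $i$ stabilizes $(A_{ii},B_{ii},C_{ii})$ for $i=1,2$.
\item[(b)] The closed-loop maps of controllers satisfying (R1) and (R4) form the affine set
\[
\cS:=\mathcal{RH}_\infty\cap\{\cP_{11}+\cP_{12}\cQ\cP_{21}:\ \cQ\text{ proper, real rational and triangular}\}.
\]
Here $\cQ=\cK(I-\cP_{22}\cK)^{-1}=D_{12}^\top\cT D_{21}^\top$, and $\cQ_{ii}$ and $\cK_{ii}$ determine each other.
\item[(c)] A controller satisfying (R1), (R2) and (R4) has finite entropy if and only if it is strictly proper. If any controller satisfies these requirements, a strictly proper one does.
\end{itemize}
\end{lem}

\begin{proof}
(a) Take the subspace reachable from $y_2$ as the second state block. It is invariant, and it does not affect $u_1$ because $\cK_{12}=0$. With states grouped by player, the closed-loop state matrix is triangular, and its diagonal blocks are the two local loops.

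(b) The map $\cK\mapsto\cQ$ is a bijection of proper triangular matrices, with $\cQ_{ii}=\cK_{ii}(I-(\cP_{22})_{ii}\cK_{ii})^{-1}$. The second formula for $\cQ$ follows from (A3)--(A4). It remains to see that $\cT\in\mathcal{RH}_\infty$ implies (R1). Realize $\cK$ minimally. An unobservable closed-loop mode with $\operatorname{Re}\lambda\ge0$ has $C_1x=0$ and $u=0$ by (A3). So $x=0$ by (A1), and the controller state vanishes by observability. The closed loop is therefore detectable, and by transposition stabilizable.

(c) The first claim holds because $\cT(\infty)=D_{12}\cK(\infty)D_{21}$. For the second, let $\cT\in\cS$ have norm less than $1$. By (a), each $(A_{ii},B_{ii},C_{ii})$ is stabilizable and detectable, and local observer-based controllers give a strictly proper $\cT_0\in\cS$. For $\epsilon>0$, the map $(\cT+\epsilon s\cT_0)/(1+\epsilon s)$ lies in $\cS$ and is strictly proper. Its norm is at most $\|\cT\|_\infty+\epsilon\|s\cT_0\|_\infty$, which is less than $1$ for small $\epsilon$.
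\end{proof}

Call a controller \emph{admissible} if it is strictly proper and satisfies (R1), (R2) and (R4). By (c), only these matter in METP. An \emph{admissible realization} is a strictly proper nested realization whose closed loop is contractive. By (a), every admissible controller has one, and the stages of an admissible realization are detectable. Stages will be padded with zeros so that they map $y$ to $u$. For example, the stages of \eqref{kme} are
\[
\kappa_1(\hat Y):=(\hat A_1,\,-Z_L\hat L,\,E^1K),\qquad \kappa_2(\hat X):=(\hat A_2,\,-LE^2,\,\hat KZ_K).
\]

\paragraph{Duality.} Transpose the plant and the controller and reverse the order of the players. This preserves the hypotheses, admissibility and entropy. By inspection of the definitions, it exchanges
\[
X\leftrightarrow Y,\quad \hat X\leftrightarrow\hat Y,\quad K\leftrightarrow L^\top,\quad \hat KZ_K\leftrightarrow(Z_L\hat L)^\top,\quad E^1\leftrightarrow E^2,\quad J_X\leftrightarrow J_Y .
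\]
It also exchanges $\kappa_1$ and $\kappa_2$, up to the sign of the state. Each of the next two lemmas therefore has a dual.

\paragraph{The best response.} Let player 1 use $\kappa=(A_\kappa,B_\kappa,C_\kappa)$, so that $\dot\eta=A_\kappa\eta+B_\kappa y$ and $E^1u=C_\kappa\eta$, where $B_\kappa E^2=0$ and $E^2C_\kappa=0$. What remains is a game $\Gamma(\kappa)$ with state $(x,\eta)$, control $u_2$, and data
\[
\bA=\bmat{A&B_2C_\kappa\\B_\kappa C_2&A_\kappa},\quad
\bB=\bmat{B_1\\B_\kappa D_{21}},\quad
\bF=\bmat{B_2E_2\\0},\quad
\bC=\bmat{C_1&0\\0&C_\kappa}.
\]

\begin{lem}\label{lem:best}
Assume (B1)--(B2). The following are equivalent.
\begin{itemize}
\item[(i)] $\kappa$ is the first stage of an admissible realization.
\item[(ii)] $\Gamma(\kappa)$ is solvable, and its solution $\bX=\bmat{V&M\\M^\top&N}$ satisfies $\rho(VY)<1$.
\end{itemize}
Suppose they hold, and let $\cK_{11}$ be the transfer matrix from $y_1$ to $u_1$ realized by $\kappa$. Then $V\ge X$, and $V$ depends on $\kappa$ only through $\cK_{11}$. Moreover,
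\begin{equation}\label{best}
\begin{aligned}
\dot\eta&=A_\kappa\eta+B_\kappa y,\\
\dot\zeta&=(A+LC_2+YC_1^\top C_1)\zeta+B_2u-Ly,\\
u&=C_\kappa\eta-E^2B_2^\top(I-VY)^{-1}(V\zeta+M\eta)
\end{aligned}
\end{equation}
is an admissible realization with stages $\kappa$ and $\kappa_2(V)$. It realizes the unique entropy minimizer among admissible controllers with $(1,1)$ block $\cK_{11}$.
\end{lem}

\begin{proof}
\emph{Passing to $\cP'$.} Let $\bY:=\diag(Y,0)$. Attaching $\kappa$ to \eqref{reduced} gives a game $\Gamma'$ with state $(x',\eta)$, the same $\bF$ and $\bC$, and
\[
\bA'=\bA+\bY\bC^\top\bC,\qquad \bB'=\bmat{-L\\B_\kappa}.
\]
The Riccati equation for $Y$ and (A4) give
\begin{equation}\label{identity}
\bA\bY+\bY\bA^\top+\bY\bC^\top\bC\bY+\bB\bB^\top=\bmat{LL^\top&-LB_\kappa^\top\\-B_\kappa L^\top&B_\kappa B_\kappa^\top}=\bB'\bB'^\top .
\end{equation}
So the two Hamiltonians are similar:
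\[
\bH'=\bmat{I&-\bY\\0&I}\bH\bmat{I&\bY\\0&I}.
\]
Compare their stable subspaces, noting that $\rho(\bX\bY)=\rho(VY)$. If (ii) holds, then $\Gamma'$ has the solution $\bX'=(I-\bX\bY)^{-1}\bX\ge0$. Conversely, if $\Gamma'$ has a solution $\bX'\ge0$, then $\Gamma(\kappa)$ has the solution $\bX=(I+\bX'\bY)^{-1}\bX'\ge0$. The eigenvalues of $\bX\bY$ are then $\lambda/(1+\lambda)<1$, where $\lambda\ge0$ runs over those of $\bX'\bY$. Hence (ii) is equivalent to solvability of $\Gamma'$.

\emph{(i) implies (ii).} Connect the given realization to $\cP'$. The closed loop is contractive, and $u_2$ is generated from $\eta$ and $y=C_2x'+\nu$, hence from the state and disturbance of $\Gamma'$. The pair $(\bC,\bA')$ is detectable: an eigenvector in $\ker\bC$ with $\operatorname{Re}\lambda\ge0$ has $x'=0$ by (A1), and then $\eta=0$ because $\kappa$ is detectable. By Theorem~\ref{thm:classical}(b), $\Gamma'$ is solvable.

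\emph{(ii) implies (i).} The first block row of $\bX'$ is $(I-VY)^{-1}\bmat{V&M}$. So \eqref{best} applies the feedback of Lemma~\ref{lem:square}(a) for $\Gamma'$, with $\zeta$ in place of $x'$. When \eqref{best} is connected to $\cP'$,
\[
\tfrac{d}{dt}(x'-\zeta)=(A+LC_2+YC_1^\top C_1)(x'-\zeta),
\]
and this matrix is Hurwitz by (B2). Thus \eqref{best} makes $\cP'$, and hence $\cP$, contractive. It is nested with first stage $\kappa$. Its second stage is $\kappa_2(V)$, because $(I-VY)^{-1}V=V(I-YV)^{-1}$.

\emph{Optimality.} Connect to $\cP'$ any admissible $\cK$ with $(1,1)$ block $\cK_{11}$. Put $\eta:=(sI-A_\kappa)^{-1}B_\kappa y$, so that $E^1u=C_\kappa\eta$. Choose $G$ with $A_\kappa+GC_\kappa$ Hurwitz. Then
\begin{equation}\label{inject}
\dot\eta=(A_\kappa+GC_\kappa)\eta+B_\kappa y-GE^1u,
\end{equation}
so the strictly proper map $\nu\mapsto(x',\eta,u_2)$ is stable. A minimal realization of it is a contractive loop of $\Gamma'$, since all its states are reachable from zero. By Lemma~\ref{lem:square}(b), its entropy is at least $\tr(\bB'^\top\bX'\bB')$, with equality exactly when $v=0$. The controller \eqref{best} achieves $v=0$. This condition determines the maps $\nu\mapsto u$ and $\nu\mapsto y$. The latter is invertible, being $I$ at infinity, so the condition determines $\cK$.

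\emph{The matrix $V$.} Apply \eqref{value} to $\Gamma(\kappa)$ at the initial state $(x_0,0)$. By \eqref{inject}, $\eta\in L_2$ whenever $x,u,w\in L_2$. Therefore
\[
x_0^\top Vx_0=\max_{w\in L_2}\ \inf\bigl\{\|z\|^2-\|w\|^2:\ \text{\eqref{plant} holds},\ x(0)=x_0,\ x,u\in L_2,\ u_1=\cK_{11}y_1\bigr\},
\]
where $\cK_{11}$ acts by causal convolution. The right side depends on $\kappa$ only through $\cK_{11}$. Dropping the last constraint turns it into $x_0^\top Xx_0$, so $V\ge X$.
\end{proof}

The Hamiltonian $J_X$ appears when player 1 uses the particular stage $\kappa_1(\hat Y)$.

\begin{lem}\label{lem:J}
Assume (B1), $\hat Y\ge0$ and $\rho(X\hat Y)<1$. The Hamiltonian $\bH$ of $\Gamma(\kappa_1(\hat Y))$ lies in $\domric$ if and only if $J_X(\hat Y)$ does. In that case
\[
\Ric(\bH)=\bmat{X+P&-P\\-P&P},\qquad P:=\Ric(J_X(\hat Y)).
\]
\end{lem}

\begin{proof}
Put $e:=x-\eta$, $r:=w-B_1^\top Xx$ and $v_2:=E_2^\top(u-Kx)$. Then
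\[
u-Kx=E_2v_2-E^1Ke,\qquad u-K\eta=E_2v_2+E^2Ke,\qquad D_{21}w=D_{21}r.
\]
With the Hurwitz matrix $A_c:=A+B_1B_1^\top X+B_2K$, the dynamics become
\begin{align}
\dot x&=A_cx-B_2E^1Ke+B_1r+B_2E_2v_2,\notag\\
\dot e&=A_Xe+(B_1+Z_L\hat LD_{21})r+B_2E_2v_2.\label{error}
\end{align}
Identity \eqref{square} for the plant reads
\[
\tfrac{d}{dt}(x^\top Xx)+|z|^2-|w|^2=|E^1Ke|^2+|v_2|^2-|r|^2 .
\]
So subtracting the form $x^\top Xx$ turns the Riccati equation of $\Gamma(\kappa_1(\hat Y))$ into that of the game with state $(x,e)$, inputs $(r,v_2)$ and output $(E^1Ke,v_2)$. Closed-loop matrices are unchanged, up to the change of basis.

In the new game, $x$ affects neither $e$ nor the output. The vectors with zero $e$ and zero costate thus form an invariant subspace of its Hamiltonian, which acts there as $A_c$. This subspace lies in the graph of any stabilizing solution, so such a solution has the form $\diag(0,P)$. For matrices of this form, the Riccati equation is that of the subsystem \eqref{error}, whose Hamiltonian is $J_X(\hat Y)$ by (A4). The closed-loop matrix is block triangular, with diagonal blocks $A_c$ and $A_X+R_XP$. This proves the equivalence, and $\Ric(\bH)$ is the matrix of the form $x^\top Xx+e^\top Pe$.
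\end{proof}

\paragraph{Proof of sufficiency.} Assume (C1)--(C2). By Lemma~\ref{lem:J}, the stage $\kappa_1(\hat Y)$ satisfies Lemma~\ref{lem:best}(ii), with $V=\hat X$ and
\[
M=X-\hat X=(I-\hat XY)X-\hat XZ^{-1}.
\]
The last line of \eqref{best} becomes $u=K\eta+\hat KZ_K(\zeta-Z^{-1}\eta)$, so \eqref{best} is exactly \eqref{kme}. Hence $\Kme$ is admissible, and it is optimal among admissible controllers sharing its $(1,1)$ block.

Dually, there is an admissible $\cK'$ with stages $\kappa_1(\hat Y)$ and $\kappa_2(\hat X)$ that is optimal among those sharing its $(2,2)$ block. Since $\cK'$ and $\Kme$ have the same diagonal blocks, the entropy of $\Kme$ is at most that of $\cK'$. So $\Kme$ is optimal in this second class too.

Let $\cT_*$ be the closed-loop map of $\Kme$, and $\cT$ that of any admissible $\cK$. By Lemma~\ref{lem:tri}(a), the controller $\diag(\cK_{11},(\Kme)_{22})$ is stabilizing. Let $\cT_h\in\cS$ be its closed-loop map, and write
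\[
\cT-\cT_*=\cD_1+\cD_2,\qquad \cD_1:=\cT-\cT_h,\qquad \cD_2:=\cT_h-\cT_* .
\]
The direction $\cD_i$ does not change $\cQ_{ii}$. By Lemma~\ref{lem:tri}(b), for small $|\epsilon|$ the map $\cT_*+\epsilon\cD_i$ comes from an admissible controller with the same $(i,i)$ block as $\Kme$. So the derivative
\[
\frac{d}{d\epsilon}\,\cI(\cT_*+\epsilon\cD)\Big|_{\epsilon=0}
=\frac1\pi\int_{-\infty}^{\infty}\operatorname{Re}\tr\bigl[(I-\cT_*^*\cT_*)^{-1}\cT_*^*\cD\bigr]\,d\omega
\]
vanishes at $\cD=\cD_1$ and at $\cD=\cD_2$. Differentiation under the integral is valid because all these maps are stable and strictly proper, and $\|\cT_*\|_\infty<1$. By linearity, the derivative vanishes at $\cD=\cT-\cT_*$. Finally, $\cI$ is convex, because
\begin{equation}\label{convex}
-\log\det(I-\cT^*\cT)=-\log\det W(\cT),\qquad W(\cT):=\bmat{I&\cT\\\cT^*&I}>0 .
\end{equation}
Therefore $\cI(\cT)\ge\cI(\cT_*)$, and $\Kme$ solves METP.\qed

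\paragraph{Proof of necessity.} Let $\cK$ solve METP. It is admissible by Lemma~\ref{lem:tri}(c). Theorem~\ref{thm:classical}(b), applied to the plant and to its transpose, gives (B1) and (B2).

Apply Lemma~\ref{lem:best} to the first stage of an admissible realization of $\cK$, and define $\hat X:=V$. Then $\hat X\ge X$ and $\rho(XY)\le\rho(\hat XY)<1$, which gives (B3). By the uniqueness in that lemma, \eqref{best} realizes $\cK$. So $\cK$ has an admissible realization with second stage $\kappa_2(\hat X)$. Dually, $\cK_{22}$ determines a matrix $\hat Y\ge Y$ with $\rho(X\hat Y)<1$, and $\cK$ has an admissible realization with first stage $\kappa_1(\hat Y)$.

Apply Lemma~\ref{lem:best} once more, now to $\kappa_1(\hat Y)$. The game $\Gamma(\kappa_1(\hat Y))$ is solvable. The leading block of its solution is again $\hat X$, because that block depends only on $\cK_{11}$. Lemma~\ref{lem:J} gives $J_X(\hat Y)\in\domric$ and $\hat X-X=\Ric(J_X(\hat Y))$. The dual argument, applied to $\kappa_2(\hat X)$, gives $J_Y(\hat X)\in\domric$ and $\hat Y-Y=\Ric(J_Y(\hat X))$. This is (C2).\qed

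\section{Attainment of the minimum}\label{sec:attain}

To prove Corollary~\ref{cor}, it suffices to show that a feasible METP has a solution. Lemma~\ref{lem:best} supplies a minimizing sequence of bounded order. Its limit stays off the boundary because the entropy has infinite slope there, an argument familiar from analytic interpolation \cite{bgl}.

\paragraph{A rational limit.} Take $\gamma=1$ and suppose some controller satisfies (R1), (R2) and (R4). Then (B1)--(B2) hold by Theorem~\ref{thm:classical}(b). By Lemma~\ref{lem:tri}(c) there is an admissible controller. Let $\cT_0$ be its closed-loop map, and let $\mu<\infty$ be the infimum of the entropy.

Given any admissible controller, apply the dual of Lemma~\ref{lem:best} and then the lemma itself. The result has order at most $2n$ and no larger entropy. So there is a minimizing sequence $\cT_1,\cT_2,\dots$ of McMillan degree at most $3n$.

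Write each entry of $\cT_k$ as $p_k/q_k$, with degrees at most $3n$ and joint coefficient vector of length one. Pass to a subsequence along which all coefficients converge. Since $|p_k|\le|q_k|$ on the closed right half-plane, no limiting denominator is the zero polynomial. Outside a finite subset of that half-plane, $\cT_k$ therefore converges pointwise to a rational $\cT$ with $\bar\sigma(\cT)\le1$. Thus $\cT\in\mathcal{RH}_\infty$. The relations in Lemma~\ref{lem:tri}(b) pass to the limit, so $\cT\in\cS$. By Fatou's lemma, the entropy integral satisfies $\cI(\cT)\le\mu$. In particular, $\cT(\infty)=0$, and $W:=W(\cT)$ is invertible for almost every $\omega$.

\paragraph{The norm bound is strict.} For $0<\epsilon\le1$, the map $\cT+\epsilon(\cT_0-\cT)$ comes from an admissible controller, so its entropy is at least $\mu\ge\cI(\cT)$. Put $W_0:=W(\cT_0)$. By \eqref{convex}, the functions
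\[
g_\epsilon:=\epsilon^{-1}\bigl[\log\det W-\log\det\bigl(W+\epsilon(W_0-W)\bigr)\bigr]
\]
have nonnegative integrals over $\omega$. By convexity they decrease, as $\epsilon\downarrow0$, to $g:=\tr(I-W^{-1}W_0)$. Since $g_1$ is integrable, monotone convergence shows that $g$ is integrable.

The least eigenvalue of $W$ is $1-\bar\sigma(\cT)$, and $W_0\ge(1-\|\cT_0\|_\infty)I$. Hence
\[
g(\omega)\le\tr I-\frac{1-\|\cT_0\|_\infty}{1-\bar\sigma(\cT(j\omega))}.
\]
If $\bar\sigma(\cT(j\omega_0))=1$ for some $\omega_0$, the denominator is $O(|\omega-\omega_0|)$, and $g$ is not integrable. As $\cT(\infty)=0$, it follows that $\|\cT\|_\infty<1$. The controller corresponding to $\cT$ solves METP, and Theorem~\ref{thm:main} gives Corollary~\ref{cor}.\qed

\end{document}
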